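# Motif expansion at the covering time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsourakakis, Pachocki and Mitzenmacher proved that $G(n,p)$ is a triangle expander for $p=n^{-1/3}\log n$, and conjectured the same for $p=n^{-2/3}\log n$. We prove their conjecture in a sharp form. From the moment every vertex of the random graph process lies in a triangle, the triangle conductance is $\frac12-o(1)$ and all nontrivial eigenvalues of the triangle walk are $O(1/\sqrt{\log n})$. The time and the constant $\frac12$ are optimal, and so is the order of the eigenvalue bound at that time. The same holds for every strictly 1-balanced motif.

We then treat every connected motif. At the covering time its conductance jumps from zero to at least $1/\mathrm{polylog}(n)$, and it is bounded below by a constant from an explicit density that is larger by at most a polylogarithmic factor. A motif on seven vertices shows that a polylogarithmic loss at the covering time is unavoidable in general.

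## 1 Introduction

This paper addresses one question: *how many random edges does a graph need before no set of vertices looks like a community to a motif-based clustering method?* Such methods weight each pair of vertices by the number of motifs containing it, and then search for sets of low conductance [1, 2]. Graphs without such sets are motif expanders.

The main random graph theorem of Tsourakakis, Pachocki and Mitzenmacher [1, Theorem 4] says that $G(n,n^{-1/3}\log n)$ is a triangle expander with high probability. Their Conjecture 1 asks for the same conclusion at $p=n^{-2/3}\log n$. A vertex that lies in no motif is an obvious obstruction to expansion. We show how close it is to being the only one.

**Contributions.**

- For triangles, cliques, cycles and all other strictly 1-balanced motifs, we show that asymptotically optimal expansion begins with the edge that covers the last vertex, and persists from then on (Theorem 1). The sharp threshold for triangle expansion is therefore $(2\log n)^{1/3}n^{-2/3}$, which is below the conjectured density.
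- For every connected motif, we prove conductance at least $1/\mathrm{polylog}(n)$ from the covering time on, and we locate the threshold for constant conductance up to a polylogarithmic factor (Theorem 2). In particular, the hypergraph of motifs becomes connected exactly at the covering time.
- We exhibit motifs for which the random graph contains spurious communities after every vertex is covered (Theorem 3).

**Roadmap.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 collects the tools, states the theorems and proves them.

**Notation.** The motif $F$ is a fixed connected graph with vertex set $[r]$, $r\ge2$, and $\ell$ edges. For $B\subseteq[r]$, $e(B)$ is the number of edges of $F[B]$. Copies and embeddings need not be induced. Constants may depend on $F$, and *whp* means with probability $1-o(1)$. For a matrix $M$ we write $M(S,T)=\sum_{u\in S,v\in T}M_{uv}$.

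Give the pairs of an $n$-set $V$ independent uniform labels in $[0,1]$. The pairs with label at most $p$ form $G_p\sim G(n,p)$. The *covering time* $\tau$ is the least $p$ for which every vertex of $G_p$ lies in a copy of $F$.

## 2 Related Work

**Motif matrices.** Motif conductance was introduced independently in [1] and by Benson, Gleich and Leskovec [2]. For the triangle-weighted adjacency matrix $W$, Paul, Milenkovic and Chen [3, Theorem 2 of the arXiv version] prove
$$\|W-\mathbb EW\|=O\Big(\sqrt{\max\{n^3p^5,\ np\log^2n\}}\Big).$$
This is negligible compared with the mean row sum only when $p\gg n^{-3/5}(\log n)^{2/5}$. Like them, we combine a net argument with an inequality of Warnke [16]. Near the threshold we obtain the bound $O(\sqrt{n^2p^3})$, which they point to as the order expected for independent entries.

**Spectral gaps.** When $F$ is an edge, Hoffman, Kahle and Paquette [4] proved the eigenvalue bound $O(1/\sqrt{\log n})$ at the connectivity time. Our proof of Theorem 1 follows their plan: apply the Kahn–Szemerédi method [5, 6, 7], then show that vertices of low degree are far apart.

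**Covering and couplings.** Covering thresholds are due to Spencer [8] and Ruciński [9]; see [10, Chapter 3]. Couplings with random hypergraphs give sharp thresholds for $F$-factors when $F$ is strictly 1-balanced, and hitting times for clique factors [11, 12, 13]. They suggest another route to expansion near the threshold for such motifs, but do not cover general $F$. Anastos, Michaeli and Petti [14] obtain a connectivity hitting time in a different model, where whole motifs are inserted independently. The closures in our proof of Theorem 2 adapt the rigid and safe extensions of Shelah and Spencer [15].

## 3 Theoretical Framework

**Motif conductance.** Let $t(u)$ and $t(u,v)$ count the copies of $F$ containing $u$, and containing both $u$ and $v$. Let $W$ have entries $t(u,v)$ off the diagonal and zeros on it. The *$F$-walk* picks a uniform copy through the current vertex and moves to a uniform other vertex of that copy. With $\mathrm{vol}(S)=\sum_{u\in S}t(u)$, its probability of escaping from $S$ is
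$$\phi_F(S)=\frac{W(S,\bar S)}{(r-1)\,\mathrm{vol}(S)},$$
taken to be $0$ if $\mathrm{vol}(S)=0$. Put
$$h_F(G)=\min_{1\le|S|\le n/2}\phi_F(S),\qquad \phi_F(G)=\min_{\emptyset\ne S\ne V}\max\{\phi_F(S),\phi_F(\bar S)\}.$$
Thus $h_F\le\phi_F$, and both vanish before time $\tau$. We call $G$ an *$F$-expander* if $h_F(G)=\Omega(1)$. For triangles, these notions of conductance and expander are those of [1]. When all vertices are covered, $\lambda_F(G)$ denotes the second largest absolute value of an eigenvalue of the walk, counted with multiplicity.

Let $\mathrm{in}(S)$ count the copies inside $S$. Let $\mathrm{cut}(S)$ count the copies *cut* by $S$, that is, those meeting both $S$ and $\bar S$. Then
$$\frac{\mathrm{cut}(S)}{r(\mathrm{cut}(S)+\mathrm{in}(S))}\le\phi_F(S)\le\frac{\mathrm{cut}(S)}{\mathrm{in}(S)}.\tag{1}$$

**The covering exponent.** Define
$$\alpha=\max_{i\in[r]}\ \min_{B\ni i,\ e(B)\ge1}\frac{|B|-1}{e(B)}\in(0,1],\qquad \delta(B)=|B|-\alpha e(B).$$
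Call $i$ a *root* if $\delta(B)\ge1$ for all $B\ni i$. A vertex attaining the maximum is a root. Adding a root to a set raises $\delta$ by at most one, so $\delta\ge0$ everywhere. Fix $\gamma\in(0,1]$ such that distinct values of $\delta$ differ by at least $\gamma$.

We always write $p=\omega n^{-\alpha}$ and $\mu=\mathbb E\,t(v)=\Theta(n^{r-1}p^\ell)$. For $B\subseteq B'\subseteq[r]$ let
$$\xi(B,B')=n^{|B'|-|B|}p^{e(B')-e(B)}=n^{\delta(B')-\delta(B)}\omega^{e(B')-e(B)}.$$

The motif is *strictly 1-balanced* if $e(B)/(|B|-1)<\ell/(r-1)$ whenever $2\le|B|<r$. In that case $\alpha=(r-1)/\ell$, $\delta([r])=1$, and $\delta(B)\ge1+\gamma$ for all these $B$.

## 4 Theoretical Foundations

### 4.1 Preliminaries

Let $X$ range over a finite indexed family of nonempty edge sets with weights $a_X\ge0$. Let $I_X$ indicate that $X\subseteq G_p$, and put
$$Y=\sum_Xa_XI_X,\qquad Y_X=\sum_{X'\cap X\ne\emptyset}a_{X'}I_{X'},\qquad \Delta=\sum_Xa_XI_XY_X.$$
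For unit weights and $0\le x\le1$, Janson's inequality [10, Theorem 2.14] states that
$$\Pr[Y\le x\,\mathbb EY]\le\exp\big(-(1-x+x\log x)(\mathbb EY)^2/\mathbb E\Delta\big).\tag{2}$$

**Lemma 1.** For $z,v,b>0$ and $y\ge m\ge\mathbb EY$:

(a) $\Pr[Y\le\mathbb EY-z]\le\exp(-z^2/(2\mathbb E\Delta))$.

(b) $\Pr[Y\ge\mathbb EY+z\text{ and }\Delta\le v]\le\exp(-z^2/(2v))$.

(c) $\Pr[Y\ge y,\text{ and }Y_X\le b\text{ whenever }I_X=1]\le(em/y)^{y/b}$.

*Proof.* Part (c) is Warnke's inequality [16, Theorem 9].

Part (a) is Janson's argument with weights. Let $f(\theta)=\mathbb Ee^{-\theta Y}$ for $\theta\ge0$. Since $Y-Y_X$ is independent of $I_X$, Harris' inequality gives
$$\mathbb E[e^{-\theta Y}\mid I_X=1]\ge(1-\theta\,\mathbb E[Y_X\mid I_X=1])f(\theta).$$
Hence $-f'/f\ge\mathbb EY-\theta\,\mathbb E\Delta$. Integrate and apply Markov's inequality with $\theta=z/\mathbb E\Delta$.

For (b) we use the deletion idea of [17]. Let $Z=\max\{Y(H):H\subseteq G_p,\ \Delta(H)\le v\}$, and let $Z_X$ be the same maximum after deleting the edges of $X$ from $G_p$. Then $Z_X\le Z$, and $Z_X$ is independent of $I_X$. If $H$ attains $Z$ and $X\subseteq H$, then $Z_X\ge Z-Y_X(H)$. Therefore
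$$\sum_Xa_XI_Xe^{\theta Z_X}\ge e^{\theta Z}\sum_{X\subseteq H}a_X(1-\theta Y_X(H))\ge e^{\theta Z}(Z-\theta v).$$
So $f(\theta)=\mathbb Ee^{\theta Z}$ satisfies $f'/f\le\mathbb EY+\theta v$. Conclude as before, noting that $Y=Z$ when $\Delta\le v$. ∎

For $B\subseteq B'\subseteq[r]$, an *extension to $B'$* of an injection $\psi:B\to V$ is an injection of $B'$ that agrees with $\psi$ and maps each edge of $F[B']$ not inside $B$ to an edge of $G_p$. The next two lemmas are standard; compare [8, 10, 18].

**Lemma 2.** (a) With probability $1-O(n^{-10})$, for all $B\subseteq B'$ and all $\psi$, the number of extensions of $\psi$ to $B'$ is
$$O\Big(\sum_{B\subseteq A\subseteq B'}(\log n)^{|A|-|B|}\,\xi(A,B')\Big).$$

(b) If $B\ne[r]$, a given $\psi$ has $\Omega(\xi(B,[r]))$ extensions to $[r]$, except with probability $\exp(-\Omega(\min_{A\supsetneq B}\xi(B,A)))$.

*Proof.* Choose $k$ extensions in turn. Suppose the next one sends exactly the set $A$ to vertices already used. There are at most $(rk)^{|A|-|B|}n^{|B'|-|A|}$ choices for it, and it needs at least $e(B')-e(A)$ new edges. The $k$th moment is thus at most $\big(\sum_A(rk)^{|A|-|B|}\xi(A,B')\big)^k$. Markov's inequality with $k=\lceil\log n\rceil$ gives (a).

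Two extensions sharing an edge overlap in a set $A\supsetneq B$. So $\mathbb E\Delta=O\big(\xi(B,[r])^2/\min_{A\supsetneq B}\xi(B,A)\big)$, and (2) gives (b). ∎

**Lemma 3.** Let $\omega\to\infty$ and let $J$ be a fixed graph. With probability $1-O(1/\omega)$, the number of embeddings of $J$ in $G_p$ is at most twice its mean if $\omega\le\log^3n$, and at least half its mean if $J\subseteq F$.

*Proof.* If some $J'\subseteq J$ has $|V(J')|<\alpha|E(J')|$ and $\omega\le\log^3n$, then $J$ appears with probability $n^{-\Omega(1)}$. If there is no such $J'$, as is the case when $J\subseteq F$, then every subgraph with an edge has expected count $\Omega(\omega)$. The variance is then $O(1/\omega)$ times the squared mean, and Chebyshev's inequality applies. ∎

Finally, we quote the deterministic part of the Kahn–Szemerédi method.

**Lemma 4** ([7, Lemma 6.6]). Let $M$ be a nonnegative symmetric $n\times n$ matrix with row sums at most $d'$. For nonempty $S,T$ put $\rho=nM(S,T)/(d'|S||T|)$ and $s=\max\{|S|,|T|\}$. Suppose that always
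$$\rho\le e^2\quad\text{or}\quad M(S,T)\log\rho\le Cs\log(en/s).\tag{3}$$
Then every unit vector $x$ satisfies $\sum_{|x_ux_v|>\sqrt{d'}/n}M_{uv}|x_ux_v|=O_C(\sqrt{d'})$.

### 4.2 Motif expanders

**Theorem 1.** Let $F$ be strictly 1-balanced. There is $\varepsilon>0$ such that whp, simultaneously for all $p\ge\tau$ and with $d=\min\{\mu,n^\varepsilon\}$, we have $d\ge0.9\log n$,
$$\lambda_F(G_p)=O(d^{-1/2}),\qquad \tfrac12-O(d^{-1/2})\le h_F(G_p)\le\phi_F(G_p)\le\tfrac12+O(n^{-1/2}).$$
Moreover, $\lambda_F(G_p)=\Theta(\mu^{-1/2})$ as long as $\mu\le n^\varepsilon$.

For triangles, $\tau=(1+o(1))(2\log n)^{1/3}n^{-2/3}$ whp [8]. Hence Conjecture 1 of [1] holds. The next theorem needs no balancedness.

**Theorem 2.** For every connected $F$ there are $c,C>0$ such that whp $n^{-\alpha}/\log n\le\tau\le C(\log n/n)^\alpha$ and

(a) $h_F(G_p)\ge c$ for all $p\ge C(\log n/n)^{\alpha}$;

(b) $h_F(G_p)\ge(\log n)^{-C}$ for all $p\ge\tau$.

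Let $F_k$ consist of a $K_4$ with a distinguished edge, the *spine*, and $k$ further vertices, the *pages*, each joined to the two ends of the spine.

**Theorem 3.** Let $F=F_k$ with $k\ge3$, and fix $\frac18<\beta<\frac{k-1}{2k+6}$. Then $\alpha=\frac12$, and whp $\tau\le n^{-1/2}(\log n)^\beta$, yet
$$\phi_F(G_p)\le(\log n)^{(2k+6)\beta-(k-1)+o(1)}=o(1)\quad\text{for all }p\le n^{-1/2}(\log n)^\beta.$$

Taking $k=3$ and $\beta\downarrow\frac18$ gives $\phi_{F_3}(G_\tau)\le(\log n)^{-1/2+o(1)}$, so the bound in Theorem 2(b) cannot be made constant. Letting $k\to\infty$ shows that no smaller power of $\log n$ works in Theorem 2(a) for all motifs with $\alpha=\frac12$.

### Proof of Theorem 1

Set $\varepsilon=\gamma/(4\ell)$ and $\kappa=K\mu/d$, where $K$ is a large constant. Here $X$ ranges over the copies of $F$ in the complete graph. In Claims 1 and 2, $p$ is fixed and $\mu\ge\frac12\log n$.

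**Claim 1: Pairs lie in few copies.** *The event $\mathcal D$ that $t(u,v)\le\kappa$ for all $u\neq v$ has probability $1-O(n^{-8})$.*

If $\omega\ge n^{2\varepsilon}$, then $\xi(A,[r])=O(\mu n^{-2\varepsilon})$ for all $|A|\ge2$, and Lemma 2(a) applies.

Otherwise $\xi(A,[r])\le n^{-\gamma/2}$ for $2\le|A|<r$. Suppose $t(u,v)>K$, with $K$ large in terms of a constant $k$. Then there is a sequence of $k$ copies through $u,v$, each with a vertex outside $\{u,v\}$ and the earlier copies. Counting as in Lemma 2, the expected number of such sequences is $O_k(n^{-k\gamma/2})$. Taking $k\ge20/\gamma$ proves the claim.

In both regimes $\xi(A,[r])=O(\kappa)$ for all $|A|\ge2$. So, given that a copy is present, it shares an edge with $O(\kappa)$ present copies in expectation. On $\mathcal D$ it shares an edge with at most $\ell\kappa$. Put $Q=\sum_Xa_X^2I_X$. The inequality $2aa'\le a^2+a'^2$ gives, for any weights,
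$$\mathbb E\Delta=O(\kappa\,\mathbb EQ),\qquad\text{and}\qquad\Delta\le\ell\kappa Q\ \text{ on }\mathcal D.\tag{4}$$

**Claim 2: The motif matrix is concentrated.** *Let $w=\mathbb E\,t(u,v)=(r-1)\mu/(n-1)$. With probability $1-O(n^{-8})$,*
$$\max_vt(v)=O(\mu),\qquad\|W-w\mathbf 1\mathbf 1^T\|=O(\mu/\sqrt d).\tag{5}$$

Put $M=W/\kappa$ and $d'=C_0d$, with $C_0$ large, so that $\mathbb EM_{uv}\le d'/n$. All failure events below are intersected with $\mathcal D$. For $g\ge0$, the sum $\sum_{u,v}M_{uv}g_{uv}$ is the variable $Y$ with weights
$$a_X=\kappa^{-1}\sum_{u\ne v\in V(X)}g_{uv}.$$
On $\mathcal D$ we have $Y_X\le\ell r^2\max g$. Since $d\ge\frac12\log n$, Lemma 1(c) shows that all row sums of $M$ are at most $d'$, except with probability $O(n^{-8})$. This is the first half of (5).

Given $S,T$, apply Lemma 1(c) with $m=d'|S||T|/n$ and with the least $y\ge e^2m$ satisfying $y\log(y/m)\ge Cs\log(en/s)$. It shows that (3) fails with probability at most $(en/s)^{-Cs/(2\ell r^2)}$. At most $(en/s)^{2s}$ pairs $S,T$ have a given $s$. So for large $C$, condition (3) holds for all pairs, except with probability $O(n^{-8})$.

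For a unit vector $x$, call $(u,v)$ *heavy* if $|x_ux_v|>\sqrt{d'}/n$, and *light* otherwise. Heavy pairs contribute $O(\sqrt d)$ to $x^TMx$ by Lemma 4. Their contribution to $x^T(\mathbb EM)x$ is at most $\sqrt{d'}\sum x_u^2x_v^2=\sqrt{d'}$ in absolute value.

Now fix $x$. Let $g_{uv}$ be the positive part of $x_ux_v$ on light pairs, and zero on heavy pairs. As $\sum g_{uv}^2\le1$, Cauchy–Schwarz gives $\mathbb EQ\le r^2d'/(\kappa n)$. Apply Lemma 1(c) to the weights $a_X^2$, with $b=\ell r^4d'/(\kappa n^2)$. It gives $Q=O(d/(\kappa n))$, except with probability $e^{-4n}$.

By (4), both $\Delta$ and $\mathbb E\Delta$ are then $O(d/n)$. Lemma 1(a,b) gives $|Y-\mathbb EY|=O(\sqrt d)$, except with probability $O(e^{-4n})$. The same argument handles the negative part of $x_ux_v$. A union bound over a $\frac14$-net of the unit sphere, of size at most $9^n$, yields $\|M-\mathbb EM\|=O(\sqrt d)$. Since $\mathbb EW=w(\mathbf 1\mathbf 1^T-I)$, the claim follows.

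**All times at once.** By Lemma 1(a) and (4), $\Pr[t(v)\le\mu/2]\le e^{-\Omega(d)}$. Define $p_0$ and $p_1$ by $\mu(p_0)=0.9\log n$ and $\mu(p_1)=C_1\log n$, with $C_1$ large.

Whp any two labels differ by more than $n^{-5}$. Then every $G_p$ equals $G_{p'}$ for one of the two nearest multiples $p'$ of $n^{-5}$. A union bound over these multiples shows that whp (5) holds for all $p\ge p_0$, and $\min_vt(v)=\Omega(\mu)$ for all $p\ge p_1$.

**Claim 3: Low vertices are far apart.** *Call $v$ low if $t(v)\le0.01\log n$ at time $p_0$. Whp $\tau>p_0$, and no two low vertices are within distance two in the weighted graph $W$ at time $p_1$.*

Let $Y$ count the copies containing $u$ or $v$ at time $p_0$, so $\mathbb EY=2\mu-w$. Given one copy, the expected number of other copies sharing an edge with it is $O(n^{-\gamma/2}+p_0)$. The second term accounts for copies on the same vertex set. Hence $\mathbb E\Delta=(1+n^{-\Omega(1)})\mathbb EY$, and (2) gives
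$$\Pr[u,v\text{ uncovered}]\le(1+o(1))n^{-1.8},\qquad\Pr[u,v\text{ low}]\le n^{-1.6}.$$
Harris' inequality gives $\Pr[v\text{ uncovered}]\ge(1-o(1))n^{-0.9}$. By Chebyshev's inequality, $\tau>p_0$ whp.

By Claim 2 and symmetry, $u$ and $v$ are within distance two at time $p_1$ with probability $O(\log^2n/n)$. This event is decreasing in the labels, whereas being low is increasing. By Harris' inequality the expected number of close low pairs is $O(n^{-0.6}\log^2n)$, which proves the claim.

**Eigenvalues.** Let $p\ge\tau$, let $D$ be the diagonal matrix of row sums of $W$, and let $N=D^{-1/2}WD^{-1/2}$. This matrix has the same eigenvalues as the walk. If $p\ge p_1$, regard no vertex as low.

Vertices that are not low have $D_{uu}=\Omega(\mu)$. By (5), their block of $N$ is within $O(d^{-1/2})$ in norm of a rank-one matrix. By Claim 3, the remaining entries form vertex-disjoint stars centred at low vertices. The star at $v$ has squared norm
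$$\sum_u\frac{W_{vu}^2}{D_{vv}D_{uu}}=O(\kappa/\mu)=O(1/d).$$
So the second singular value of $N$, which is $\lambda_F$, is $O(d^{-1/2})$.

Conversely, $W$ has integer entries, so $1+n\lambda_F^2\ge\operatorname{tr}N^2\ge n/\max_uD_{uu}=\Omega(n/\mu)$. This gives $\lambda_F=\Omega(\mu^{-1/2})$ when $\mu\le n^\varepsilon$.

**Conductance.** Applying the spectral gap to the indicator of $S$ gives $\phi_F(S)\ge(1-\lambda_F)\,\mathrm{vol}(\bar S)/\mathrm{vol}(V)$. By (5), the last ratio is $|\bar S|/n+O(d^{-1/2})$. This proves the lower bound on $h_F$.

For the upper bound, average the inequality
$$W(S,\bar S)/(r-1)\ge\phi_F(G_p)\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$$
over a uniformly random $S\subseteq V$. The left side has mean $\mathrm{vol}(V)/4$. By (5), $\mathrm{vol}(S)$ has standard deviation $O(\mathrm{vol}(V)/\sqrt n)$, so the minimum has mean $(\frac12-O(n^{-1/2}))\mathrm{vol}(V)$. ∎

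### Proof of Theorem 2

In this proof $t$, vol, in and cut count embeddings rather than copies. This multiplies each of them by $|\mathrm{Aut}\,F|$ and does not affect conductance.

A general motif may contain a subgraph with very few copies in $G_p$. Janson's inequality is then too weak for a union bound over cuts. We therefore use it only for the edges at a root.

For a root $i$, let $\Lambda^*$ be the minimum of $\xi(\{i\},B)$ over sets $B$ containing $i$ and a neighbour of $i$. Put $\Lambda=\min\{\Lambda^*,\log^2n\}$. Let $\mathrm{out}(S)$ count the embeddings of $F$ that send $i$ into $S$ and every other vertex outside $S$.

**Claim 1: Each cut is very likely to be large.** *Let $\omega\to\infty$. There are a constant $c_0=c_0(F)>0$, an event $\mathcal G$ of probability $1-O(\omega^{-1/3})$, and events $\mathcal B_S$ for $1\le|S|\le n/2$, with the following properties. The event $\mathcal B_S$ depends only on pairs not inside $S$, and $\Pr[\mathcal B_S]\le e^{-c_0|S|\Lambda}$. On $\mathcal G\setminus\mathcal B_S$,*
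$$\mathrm{out}(S)\ge c_0|S|\mu\qquad\text{or}\qquad\mathrm{cut}(S)\ge c_0n\mu.\tag{6}$$

Call an embedding $\psi$ of $F-i$ a *stub*, and let $U_\psi$ be the image of the neighbours of $i$. The expected number of stubs is $N_0=\Theta(\mu p^{-\deg i})$. For a graph $H$ put
$$\Gamma(H)=\sum p^{|U_\psi\cup U_{\psi'}|},$$
summed over ordered pairs of stubs of $H$ with $U_\psi\cap U_{\psi'}\ne\emptyset$. Grouping the pairs by their overlap, as in Lemma 2, gives $\mathbb E\Gamma(G_p)=O(\mu^2/\Lambda^*)$. It also expresses $\Gamma$ as a nonnegative combination of the embedding counts of boundedly many fixed graphs.

It follows that, with probability $1-O(\omega^{-1/3})$, there are at least $N_0/2$ stubs and $\Gamma(G_p)\le C'\mu^2/\Lambda$, for a constant $C'$. For the bound on $\Gamma$, use Lemma 3 if $\omega\le\log^3n$. Otherwise use Markov's inequality and $\Lambda^*\ge\omega$.

Let $T\subseteq V$, and let $\mathcal M$ be a family of stubs of $G_p-T$ that is determined by $G_p-T$. Condition on $G_p-T$, and suppose that $|\mathcal M|\ge N_0/8$ and $\Gamma(G_p-T)\le C'\mu^2/\Lambda$. Count the pairs $(v,\psi)\in T\times\mathcal M$ with $v$ adjacent to all of $U_\psi$. This count has mean $\Omega(|T|\mu)$, and $\mathbb E\Delta\le|T|\,\Gamma(G_p-T)$.

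Say that $(T,\mathcal M)$ *fails* if both suppositions hold and the count is below half its conditional mean. By (2), failure has probability $e^{-\Omega(|T|\Lambda)}$.

Let $\mathcal B_S$ be the failure of $T=S$ with the family of all stubs of $G_p-S$. Let $\mathcal G$ require the two global bounds above. It also requires that, for all disjoint $S,T$ with $|T|=\lfloor n/(4r)\rfloor$, the set $T$ does not fail with the family of stubs of $G_p-T$ that meet $S$. This last requirement is violated with probability at most $4^ne^{-\Omega(n\Lambda)}\le e^{-n}$.

Assume $\mathcal G\setminus\mathcal B_S$. If at least $N_0/4$ stubs avoid $S$, the first alternative of (6) holds. Otherwise at least $N_0/4$ stubs meet $S$. A random $T\subseteq\bar S$ of size $\lfloor n/(4r)\rfloor$ meets a given stub with probability at most $\frac12$. So some $T$ avoids $N_0/8$ of these stubs, and the second alternative holds. This proves the claim.

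**Proof of (a).** Let $p\ge p_*=C(\log n/n)^\alpha$, and let $i$ be a root. Every $B\ni i$ satisfies
$$\xi(\{i\},B)\ge C^{e(B)}(\log n)^{|B|-1}(n/\log n)^{\delta(B)-1}\ge C^{e(B)}(\log n)^{|B|-1}.$$
Thus $\Lambda\ge C\log n$. For large $C$, no $\mathcal B_S$ occurs, except with probability $O(1/n)$. Then on $\mathcal G$ we have $\mathrm{cut}(S)\ge c_0|S|\mu$ for all $|S|\le n/2$.

The same display and Lemma 2(a) show that each vertex is the image of $i$ in $O(\mu)$ embeddings. Hence $\mathrm{in}(S)=O(|S|\mu)$.

Apply both bounds at the times $\min\{2^jp_*,1\}$, $j\ge0$. The failure probabilities sum to $o(1)$. Since cut and in increase with $p$, inequality (1) gives (a). In particular $\tau\le p_*$ whp.

**Anchors.** We turn to (b). The function $\delta$ is submodular, so among the sets containing $j$ that minimize $\delta$ there is a largest one. Call it $\mathrm{cl}(j)$, and put $\delta_j=\delta(\mathrm{cl}(j))\le1$. Equality holds exactly when $j$ is a root. We use three facts.

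- If $A\supsetneq\mathrm{cl}(j)$, then $\delta(A)\ge\delta_j+\gamma$.
- If $k\in\mathrm{cl}(j)$, then $\mathrm{cl}(k)\subseteq\mathrm{cl}(j)$. Indeed, the intersection of the two sets contains $k$, so by submodularity their union has $\delta\le\delta_j$.
- The set $\mathrm{cl}(j)$ spans an edge. This is clear if $\delta_j<1$. If $\delta_j=1$, the definition of $\alpha$ supplies a minimizer that spans an edge.

An *anchor of type $j$ at $v$* is an embedding of $F[\mathrm{cl}(j)]$ that sends $j$ to $v$. Every covered vertex has an anchor. An anchor is *cut* by $S$ if its image meets both $S$ and $\bar S$.

Put $p_-=n^{-\alpha}/\log n$, $p_+=n^{-\alpha}\log^2n$ and $\nu=n^{\delta([r])-1}$. At time $p_-$ a given vertex has $O(1/\log n)$ anchors in expectation. So whp $p_-\le\tau\le p_*\le p_+$.

Write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $(\log n)^{O(1)}$. By Lemma 2 the following hold whp, with polylogarithmic factors that we now fix.

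- **(E1)** In $G_{p_-}$, every injection of $\mathrm{cl}(j)$ has $\gtrsim\nu n^{1-\delta_j}$ extensions to $[r]$.
- **(E2)** In $G_{p_+}$, for all $u$ and $k$, the number of anchors sending $k$ to $u$ is $\lesssim n^{1-\delta_k}$. We fix the factor so that this holds whp even in $G(n,2p_+)$.
- **(E3)** In $G_{p_+}$, a given root is sent to a given vertex by $\lesssim\nu$ embeddings of $F$.

By (E3), $\mathrm{in}(S)\lesssim|S|\nu$ up to time $p_+$. In view of (1), part (a) and monotonicity, it suffices to prove that whp
$$\mathrm{cut}(S)\gtrsim|S|\nu\quad\text{in }G_\tau,\text{ for all }|S|\le n/2.\tag{7}$$

**Case 1: Some root $i$ has no neighbour in $\mathrm{cl}(i)$.** Restrict an embedding of $F$ in $G_\tau$ to the nonempty set $\mathrm{cl}(i)\setminus\{i\}$, and let $z$ be a vertex of the image. Sending $i$ to any vertex outside this image gives an anchor. By (E1), every vertex other than $z$ lies together with $z$ in $\gtrsim\nu$ embeddings. The side of the cut that does not contain $z$ has at least $|S|$ vertices, so (7) follows.

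**Case 2: Every root $j$ has a neighbour in $\mathrm{cl}(j)$.** For each root $j$, choose a set $B_j$ that contains $j$ and a neighbour of $j$, has $\delta(B_j)=1$, and subject to this has the fewest edges. Fix a root $i$ maximizing $e(B_i)$. Define $p_0$ by
$$\omega^{e(B_i)}=\eta\log n,\qquad\eta=\gamma/(24r).$$
At time $p_0$ we have $\Lambda\ge\eta\log n$. From now on, $\mu$, $\mathcal G$ and $\mathcal B_S$ refer to this root and this time. Thus $\mu\ge\nu$ and
$$\Pr[\mathcal B_S]\le n^{-\sigma|S|},\qquad\sigma=c_0\eta.\tag{8}$$
The constant $\sigma$ may be too small for a union bound over all small sets. Claims 3 and 4 replace that union bound.

**Claim 2: Whp $\tau>p_0$.** This is the lower bound of [9]; we include a proof. Fix a set $T$ of $\lceil n^{\gamma/3}\rceil$ vertices. By the first moment, whp at time $p_0$:

- no vertex of $T$ has an anchor whose type is not a root;
- for no root $j$ does an embedding of $F[B_j]$ send both $j$ and another vertex into $T$.

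Expose $G_{p_0}-T$. For a root $j$ and $v\in T$, consider the embeddings of $F[B_j]$ that send $j$ to $v$ and the other vertices outside $T$. By Lemma 3, whp their conditional expected number is at most $2\omega^{e(B_j)}\le2\eta\log n$. Each has conditional probability at most $p_0\le\frac12$.

By Harris' inequality, $v$ has no such embedding for any root with probability at least $n^{-4r\eta}=n^{-\gamma/6}$. These events are conditionally independent over $v\in T$. So whp some vertex of $T$ is uncovered.

**Claim 3: Bounded sets cut an anchor.** *For every constant $K$, whp every $R$ with $1\le|R|\le K$ cuts an anchor of $G_\tau$.*

Let $\mathcal O_R$ be the following event: in the process with all pairs inside $R$ removed, at some time $p\le p_+$ the set of vertices without an anchor is exactly $R$. This event is independent of the labels inside $R$.

If $\mathcal O_R$ holds and $G_{p_+}[R]$ has no edge, then $R$ is at some time the set of anchorless vertices in the original process. Those sets form a chain, so at most one of each size occurs. Hence
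$$(1-K^2p_+)\sum_{1\le|R|\le K}\Pr[\mathcal O_R]\le K.$$

Suppose that $\tau\le p_+$ and $R$ cuts no anchor of $G_\tau$. Every vertex has an anchor, and every anchor contains an edge. So $R$ spans an edge. Deleting the edges inside $R$ destroys all anchors at vertices of $R$ and no others, so $\mathcal O_R$ holds. The probability that this happens for some $R$ is at most $K^2p_+\sum_R\Pr[\mathcal O_R]=o(1)$.

**Claim 4: Few connected sets need to be considered.** Fix $L=(\log n)^{O(1)}$. Call $R$ *cheap* if there is a family of anchors of $G_{p_+}[R]$ whose images form a connected hypergraph on $R$, and which satisfies
$$\sum_{(u,k)}n^{1-\delta_k}\le L|R|.$$
The sum runs over the pairs $(u,k)$ such that some anchor of the family sends $k$ to $u$. *With $K=\lceil4/\sigma\rceil$, whp $\mathcal B_R$ occurs for no cheap $R$ with $K<|R|\le n/2$.*

We first count the cheap sets of size $s$ in a graph satisfying (E2). For each $(u,k)$, fix a list of the vertices in all anchors that send $k$ to $u$. Its length is $\lesssim n^{1-\delta_k}$.

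Explore $R$ from one vertex, processing vertices in order of discovery. On processing $u$, record the set of those $k$ that the family sends to $u$, append their lists, and mark the first occurrence of each undiscovered vertex of $R$. By connectivity this discovers all of $R$.

So $R$ is determined by its first vertex, $s$ subsets of $[r]$, and $s-1$ marked positions in a list of length $\lesssim s$. There are therefore at most $n(\log n)^{O(s)}$ cheap sets of size $s$.

Let $\mathcal A_R$ be the event that $R$ is cheap and $\Pr[\text{(E2)}\mid G_{p_+}[R]]\ge\frac12$. Then
$$\sum_{|R|=s}\Pr[\mathcal A_R]\le2\sum_{|R|=s}\Pr[R\text{ is cheap and (E2) holds}]\le2n(\log n)^{O(s)}.$$
The events $\mathcal A_R$ and $\mathcal B_R$ depend on disjoint sets of labels. By (8), the probability that both occur for some $R$ with $K<|R|\le n/2$ is at most
$$\sum_{s>K}2n(\log n)^{O(s)}n^{-\sigma s}=o(1).$$

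It remains to remove the extra condition in $\mathcal A_R$. Let $G'$ be an independent copy of $G_{p_+}$. Property (E2) is preserved by deleting edges. So, for every $R$,
$$\Pr[\text{(E2) fails}\mid G_{p_+}[R]]\le\Pr[G_{p_+}\cup G'\text{ violates (E2)}\mid G_{p_+}].$$
The right side does not depend on $R$ and has mean $o(1)$. Whp it is below $\frac12$, and then every cheap $R$ satisfies $\mathcal A_R$. This proves the claim.

**Combining the claims.** By (8) and $\binom ns\le(en/s)^s$, whp no $\mathcal B_S$ with $|S|\ge n^{1-\sigma/2}$ occurs. For such sets, (6) gives (7).

Now let $|S|<n^{1-\sigma/2}$, and work in $G_\tau$. Fix a polylogarithmic $L_1\geq 1$ such that $2r\,\mathrm{in}(S)\le L_1|S|\nu$ for all $S$. Since $\mathrm{cut}(S)\ge\mathrm{vol}(S)/r-\mathrm{in}(S)$, we may assume that $\mathrm{vol}(S)\le L_1|S|\nu$.

Partition $S$ into the components of the hypergraph formed by the anchors lying inside $S$. The components $R$ with $\mathrm{vol}(R)\le2L_1|R|\nu$ contain at least half of $S$. We show that each of them cuts $\gtrsim|R|$ anchors. If $|R|\le K$, this is Claim 3.

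Suppose $|R|>K$. If an anchor of $G_\tau$ sends $k$ to $u$, its restriction to $\mathrm{cl}(k)$ is an anchor at $u$. Then (E1) gives $t(u)\gtrsim\nu n^{1-\delta_k}$. The bound on $\mathrm{vol}(R)$ therefore makes $R$ cheap, for an $L$ that depends only on $L_1$ and (E1). By Claim 4, $R$ satisfies (6) at time $p_0<\tau$.

The second alternative of (6) is impossible, because $\mathrm{cut}(R)\le\mathrm{vol}(R)\lesssim n^{1-\sigma/2}\nu$. Hence $\mathrm{out}(R)\ge c_0|R|\nu$. By (E3), these embeddings send $i$ to $\gtrsim|R|$ different vertices. Their restrictions to $\mathrm{cl}(i)$ give $\gtrsim|R|$ anchors cut by $R$.

An anchor cut by a component cannot lie inside $S$, and it meets at most $r$ components. So $S$ cuts $\gtrsim|S|$ anchors. By (E1), each extends to $\gtrsim\nu$ embeddings of $F$, and each embedding restricts to only $r$ anchors. This proves (7). ∎

### Proof of Theorem 3

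In any $F_m$, the quantity $|B|-e(B)/2$ equals $1$ if $|B|=1$ or $B$ contains the $K_4$. For all other nonempty $B$ it is at least $\frac32$. Hence $\alpha=\frac12$. Put $\omega=(\log n)^\beta$, $p_1=\omega n^{-1/2}$ and $p_-=n^{-1/2}/\log n$, and recall that $\ell=2k+6$.

**Claim 1: Whp $p_-\le\tau\le p_1$.** The lower bound is in Theorem 2. If $i$ is a page and $A\supsetneq\{i\}$, then $\xi(\{i\},A)\ge\omega^8\gg\log n$ at time $p_1$. Lemma 2(b) and a union bound give the upper bound.

**Claim 2: Some $K_4$ has many pages.** Let $m=\lfloor\log n/(\log\log n)^2\rfloor$, and let $Z$ count the embeddings of $F_m$ in $G_{p_-}$. Summing over the nonempty overlaps $B\subseteq V(F_m)$ gives
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le2\sum_{B}\frac{(m+4)^{|B|}}{n^{|B|}p_-^{e(B)}}\le\frac{2(m+5)^{m+4}(\log n)^{2m+6}}{n}=o(1).$$
So $Z\ge\mathbb EZ/2$ whp.

**Claim 3: A typical such $K_4$ yields a small cut.** Condition on one embedding of $F_m$ being present in $G_{p_-}$, and let $ab$ be its spine. Let $S$ consist of its image and all common neighbours of $a$ and $b$ in $G_{p_1}$. The expected number of added vertices is at most $\omega^2=o(m)$. So $|S|\le2m$ with probability $1-o(1)$.

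Condition also on such a value of $S$. This forces a copy of $F_{|S|-4}$ on $S$ and imposes a decreasing event on the other edges. By Harris' inequality, any $j$ other edges are all present with probability at most $p_1^j$. In particular, with probability $1-o(1)$ the set $S$ spans only the forced edges.

On that event, classify the embeddings of $F_k$ in $G_{p_1}$ that are cut by $S$ according to the preimage $B$ of $S$.

- Those with $\delta(B)\ge\frac32$ have expected number $O(m^r\omega^\ell n^{-1/2})=o(1)$.
- Those with $|B|=1$ have expected number $O(m\omega^\ell)$.
- In the remaining ones, the $K_4$ is sent to the unique $K_4$ in $S$. The spine is not sent to $ab$, since then every page would lie in $S$. So no page is sent into $S$, and the expected number is $O(\omega^{2k})$.

As $m=o(\log n)$, Markov's inequality gives $\mathrm{cut}(S)\le\omega^\ell\log n$ at time $p_1$, with conditional probability $1-o(1)$.

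**Conductance.** The expected number of embeddings of $F_m$ whose set $S$ violates either $|S|\le2m$ or this bound on the cut is $o(\mathbb EZ)$. By Claim 2, whp some embedding satisfies both.

For its set $S$ and all $p\in[\tau,p_1]$ we have $\mathrm{in}(S)\ge\binom mk=(\log n)^{k-o(1)}$. Also $\mathrm{vol}(S)$ is polylogarithmic, while $\mathrm{vol}(\bar S)\ge n/2$. By (1),
$$\phi_F(G_p)\le\phi_F(S)\le(\log n)^{\ell\beta+1-k+o(1)}.$$
For $p<\tau$ the conductance is zero. ∎

## 5 Conclusion

For strictly 1-balanced motifs, uncovered vertices are the only obstruction to asymptotically optimal expansion in the random graph process. For an arbitrary connected motif they are the only obstruction up to a polylogarithmic factor, and that factor can be necessary.

Two questions remain open. The first is to characterize the motifs whose conductance is bounded below by a constant at the covering time. The second is to find the exact logarithmic factor in the expansion threshold of the other motifs.
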